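# Exponential Bounds on the Asymptotic Variance of Adaptive Minor Component Estimators for Sinusoids in Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the asymptotic variance given by the ordinary differential equation (ODE) method can be when the input is an $n$-tap delay line carrying $p$ sinusoids in white Gaussian noise. All regular adaptive algorithms with a vanishing gain are allowed, with any state dimension and any nonlinearity. The PAST and Krasulina/Reddy (KR) algorithms have a variance of order at least $\sigma^4$, where $\sigma^2$ is the noise power. We show that the smallest variance is always positive and that, for almost all frequencies, it is exponentially small. For such frequencies its exponent is found in two regimes. For one sinusoid and $\sigma\to0$, the smallest variance is $\exp(-\lambda_2/\lambda_n)$ up to powers of $\sigma$, where the $\lambda_i$ are the eigenvalues of the input covariance. For any $p$ and $n\to\infty$, it is $\exp(-nA^2/4\sigma^2)$ up to powers of $n$ for a sinusoid of amplitude $A$.

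## 1 Introduction

Pisarenko's method [3] and MUSIC obtain frequencies from the minor components of a covariance matrix. Sakai and Miyagi [1] studied adaptive algorithms for this purpose. They wrote the modified PAST algorithm, its LMS version and the KR algorithm in the general form of [2], and obtained their asymptotic covariances from a Liapunov equation. Here we ask how far any algorithm of that general form can improve on them.

The formulas in [1] are evaluated for independent Gaussian vectors. For that input the answer is the classical Cramér–Rao bound. For the delay line input of Pisarenko's problem, the Cramér–Rao bound after $k$ samples is of order $k^{-3}$ [4], so it puts no restriction on the coefficient of $1/k$.

This coefficient is known for Pisarenko's method [5] and for MUSIC [6]. Porat and Friedlander [7] give its minimum over estimators based on a prescribed finite list of moments, and Hansen [8] develops bounds for infinite families of moment conditions. It is also classical that phase differences and zero crossings estimate a frequency well [9, 10], and that a phase-following receiver errs through exponentially rare clicks [11]. We know of no earlier positive lower bound that covers all nonlinear functions of the delay line.

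We derive two such bounds (Results 1 and 2) and construct a signed zero-crossing counter (Result 3). Together they give the two exponents in the abstract (Result 4). Phase-locked loops and recursive notch filters have internal states that move at a nonvanishing rate, and they are outside the class considered.

## 2 Minor component analysis of sinusoids

The observed signal and the input vector are

$$y(k)=s_k(\phi)+\sigma w(k),\qquad s_k(\phi)=\sum_{i=1}^pA_i\cos(\omega_ik+\phi_i),$$

$$x(k)=[\,y(k+1)\ \cdots\ y(k+n)\,]^T .$$

Here $n\ge2p+1$, $A_i>0$, $\sigma>0$ and $0<\omega_1<\dots<\omega_p<\pi$. The $w(k)$ are independent standard normal variables. The phase vector $\phi$ is independent of them and uniform on the torus, and $d\phi$ denotes its distribution.

For $x\in\mathbb R^n$, let $x^-$ and $x^+$ consist of its first and its last $n-1$ entries. The same notation is used for the rows of a matrix. The signal part of $x(0)$ is

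$$s(\phi)=\sum_iW_iz(\phi_i),\qquad z(\varphi)=[\cos\varphi\ \ \sin\varphi]^T,$$

where row $l$ of $W_i$ is $A_i[\cos l\omega_i\ \ -\sin l\omega_i]$. Note that $s(\phi)^+=s(\phi+\omega)^-$.

The covariance matrix $C=\frac12\sum_iW_iW_i^T+\sigma^2I$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_{2p}>\lambda_{2p+1}=\dots=\lambda_n=\sigma^2$. When $n=2p+1$, its minor component $u_n$ is the normalized coefficient vector of $\prod_i(1-2\zeta\cos\omega_i+\zeta^2)$. Locally, $u_n$ and $\omega$ are then smooth functions of each other, and these functions do not involve $\sigma$. It therefore suffices to study the estimation of one frequency $\omega_j$.

The singular values $a_j\ge b_j$ of $W_j$ are given by

$$a_j^2,\ b_j^2=\frac{A_j^2}{2}\left(n\pm\frac{|\sin n\omega_j|}{\sin\omega_j}\right).$$

Let $\Pi_j$ project onto the orthogonal complement of the columns of all $W_i$ with $i\ne j$. Let $\beta_j$ be the smaller singular value of $\Pi_jW_j$. It is the minimum of $|\sum_iW_i\zeta_i|$ subject to $|\zeta_j|=1$, so

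$$2(\lambda_{2p}-\lambda_n)\le\beta_j^2\le b_j^2, \tag{1}$$

with equality throughout when $p=1$. As $n\to\infty$, we have $W_i^TW_j=\frac12nA_j^2\delta_{ij}I+O(1)$. Hence

$$a_j^2,\ b_j^2,\ \beta_j^2=\tfrac12nA_j^2+O(1),\qquad b_j^2-\beta_j^2=O(1/n). \tag{2}$$

## 3 The ODE approach

We consider the algorithms

$$\theta(k)=\theta(k-1)+\gamma(k)\,h(\theta(k-1),x(k)), \tag{3}$$

where $\theta$ has any finite dimension and $g(\theta(k))$ is the estimate of $\omega_j$. Let $\bar h(\theta,\omega')$ be the mean of $h(\theta,x(0))$ when $\omega_j$ is replaced by $\omega'$. At an equilibrium $\theta_*$, put

$$H=\frac{\partial\bar h}{\partial\theta^T}(\theta_*,\omega_j),\qquad S=\lim_{N\to\infty}\frac1N\operatorname{cov}\sum_{k=0}^{N-1}h(\theta_*,x(k)).$$

This $S$ agrees with the sum over all lags in [1, 2] whenever that sum converges. We call the algorithm *regular* if the following conditions hold.

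1. The function $\bar h$ is differentiable at $(\theta_*,\omega_j)$, and $g$ is differentiable at $\theta_*$. The vector $h(\theta_*,x(0))$ is square integrable, and $S$ exists.
2. There is a differentiable curve $\theta_*(\omega')$ with $\theta_*(\omega_j)=\theta_*$ such that $\bar h(\theta_*(\omega'),\omega')=0$ and $g(\theta_*(\omega'))=\omega'$ for $\omega'$ near $\omega_j$.
3. The gradient $\nabla g=\nabla g(\theta_*)$ is orthogonal to the kernel of $H$.

Condition 2 requires the equilibrium to give the correct answer at neighboring frequencies too. Condition 3 is automatic if $H$ is invertible.

For the gain $\gamma(k)=\gamma_0/(k+k_0)$ with $\gamma_0>0$, the ODE method gives the Liapunov equation

$$(I/2+\gamma_0H)D+D(I/2+\gamma_0H)^T=-\gamma_0S. \tag{4}$$

For a nonnegative definite solution $D$, define

$$V_j=\gamma_0\nabla g^TD\,\nabla g .$$

When the limit theorem of [2] applies, $V_j$ is the variance of the limit law of $\sqrt k\,(g(\theta(k))-\omega_j)$. We do not assume stability, so the solutions used in [1] for an unstable or singular $H$ are also covered. Let $V_j^*$ be the infimum of $V_j$ over all regular algorithms.

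By condition 3, there is a vector $q$ with $H^Tq=-\nabla g$. Put $\psi(x)=q^Th(\theta_*,x)$. Differentiating the two identities in condition 2 gives

$$\frac{\partial}{\partial\omega_j}E\,\psi(x(0))=1, \tag{5}$$

where the function $\psi$ is held fixed. Multiplying (4) by $q^T$ and $q$ gives

$$\gamma_0q^TSq=2\gamma_0\nabla g^TDq-q^TDq\le\gamma_0^2\nabla g^TD\,\nabla g .$$

A variance is at least the mean of the conditional variance. Therefore

$$V_j\ge q^TSq\ge Q(\psi):=\lim_{N\to\infty}\frac1NE\operatorname{var}\Big[\sum_{k=0}^{N-1}\psi(x(k))\,\Big|\,\phi\Big]. \tag{6}$$

This limit exists by Lemma 1 below. Thus it is enough to bound $Q(\psi)$ from below under (5).

For a constant gain the Liapunov equation is $HD+DH^T=-S$. The same multiplication, with $q$ of minimum norm, gives $2|\nabla g|^2\|H^\dagger\|\,\|D\|\ge Q(\psi)$, where $H^\dagger$ is the pseudoinverse. Our lower bounds on $Q(\psi)$ therefore also limit the product of time constant and covariance.

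For $n=2p+1$, the three algorithms of [1] are regular, with $g$ the argument of a root of the weight polynomial. The matrix $H$ is invertible for both PAST algorithms. For KR its kernel is spanned by $u_n$, and $g$ is invariant under scaling of the weights.

In all three cases $\psi(x)=x^TBx+\text{const}$. Put $B_l=\sum_{|i-m|=l}B_{im}$. Then (5) reads $-\frac12A_j^2\sum_lB_l\,l\sin l\omega_j=1$, and the terms quadratic in the noise give $Q(\psi)\ge\sigma^4\sum_{l\ge1}B_l^2$. By the Cauchy–Schwarz inequality, these algorithms satisfy

$$V_j\ge\frac{4\sigma^4}{A_j^4\sum_{l=1}^{n-1}l^2\sin^2l\omega_j}, \tag{7}$$

which is the order familiar from [5, 6]. We now turn to arbitrary $\psi$.

## 4 The lower bounds

If $Q(\psi)$ is small, the noise nearly telescopes in the sum (6). Equation (5) forces the telescoping quantity to behave like a phase. A phase cannot be defined consistently inside the ellipse traced by the sinusoid, and the bounds measure the cost of reaching the inside.

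### 4.1 Two lemmas

Write $\|\cdot\|_\phi$ for the $L^2$ norm conditional on $\phi$. The first lemma is Gordin's martingale decomposition [12], which is also the tool used in [8].

**Lemma 1.** If $E\psi(x(0))^2<\infty$, then for almost all $\phi$ and $x$,

$$\psi(x)=\bar\psi(\phi)+m_\phi(x)+G_\phi(x^-)-G_{\phi+\omega}(x^+), \tag{8}$$

where $\bar\psi(\phi)=E[\psi(x(0))\mid\phi]$, $\int\|G_\phi\|_\phi^2\,d\phi<\infty$ and $\int\|m_\phi\|_\phi^2\,d\phi=Q(\psi)$.

*Proof.* Put

$$G_\phi(\xi)=\sum_{k=0}^{n-2}E[\,\psi(x(k))-\bar\psi(\phi+k\omega)\mid\phi,\ x(0)^-=\xi\,],$$

and define $m_\phi$ by (8). Given $\phi$ and $x(0)^-$, the mean of $m_\phi(x(0))$ reduces to that of $\psi(x(n-1))-\bar\psi(\phi+(n-1)\omega)$. This is zero, because $x(n-1)$ and $x(0)^-$ share no noise sample. Hence the variables $m_{\phi+k\omega}(x(k))$ are martingale differences given $\phi$. The $G$ terms telescope in (6), and the formula for $Q(\psi)$ follows. ∎

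For a positive definite matrix $\Sigma$, put $f^\Sigma(\mu)=Ef(\mu+\sigma\Sigma^{1/2}Z)$, where $Z$ is a standard normal vector.

**Lemma 2.** Let $f$ have finite norm $\|f\|$ in $L^2(N(s,\sigma^2I))$, and let $tI\preceq\Sigma\preceq I$ with $t>0$. Then $f^\Sigma$ is smooth. Each partial derivative of order $r\le3$ at $s+\sigma d$ is bounded by an absolute constant times

$$\sigma^{-r}(|d|^2+1/t)^{r/2}(\det\Sigma)^{-1/4}\exp\big(\tfrac12d^T(2I-\Sigma)^{-1}d\big)\,\|f\|.$$

*Proof.* Take $s=0$ and $\sigma=1$, and let $p_\Sigma$ be the density of $N(0,\Sigma)$. The derivative equals $\int f(d+u)\mathcal H(u)p_\Sigma(u)\,du$. With $v=\Sigma^{-1}u$, the factor $\mathcal H$ is one of $1$, $v_l$, $v_lv_m-(\Sigma^{-1})_{lm}$, or $v_lv_mv_i$ minus three terms of the form $(\Sigma^{-1})_{lm}v_i$.

Completing the square shows that $p_\Sigma(u)^2/p_I(d+u)$ is a normal density multiplied by

$$\det(\Sigma(2I-\Sigma))^{-1/2}\exp\big(d^T(2I-\Sigma)^{-1}d\big).$$

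Under this density, $v$ has mean $(2I-\Sigma)^{-1}d$ and covariance $\Sigma^{-1}(2I-\Sigma)^{-1}\preceq I/t$. So the mean of $\mathcal H^2$ is $O((|d|^2+1/t)^r)$. The Cauchy–Schwarz inequality and $\det(2I-\Sigma)\ge1$ give the bound. The same estimate at every order justifies differentiation under the integral. ∎

Suppose that $\Sigma$ is Toeplitz. Its leading and trailing blocks of order $n-1$ are then the same matrix $\Sigma'$. Consequently, for almost every $\phi$, identity (8) holds at every $x$ with $\psi,m,G$ replaced by $\psi^\Sigma,m^\Sigma,G^{\Sigma'}$.

In the rest of this section $\psi$ satisfies (5), and we write $W,a,b$ for $W_j,a_j,b_j$.

### 4.2 A bound for every window and noise level

By scaling, assume $\sigma=1$. The matrix $K=WW^T$ has entries $A_j^2\cos((l-m)\omega_j)$. Put

$$\dot K=\partial K/\partial\omega_j,\qquad L=\sum_{l,m}\dot K_{lm}\partial_l\partial_m,\qquad s^{(r)}(\phi)=s(\phi)+(r-1)Wz(\phi_j).$$

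The characteristic function of $s^{(r)}(\phi)+Z$ at $\xi$ is $J_0(r\varrho)$ times a factor free of $r$ and $\omega_j$. Here $\varrho^2=\xi^TK\xi$ and $J_0$ is the Bessel function. Since $\int_0^1rJ_0(r\varrho)\,dr=J_1(\varrho)/\varrho$, we have

$$\frac{\partial J_0(\varrho)}{\partial\omega_j}=-\frac12\,\xi^T\dot K\xi\int_0^1rJ_0(r\varrho)\,dr .$$

We invert the Fourier transform and integrate against $\psi$. By (5),

$$1=\frac12\int_0^1r\int(L\psi^I)(s^{(r)}(\phi))\,d\phi\,dr. \tag{9}$$

Put $t=1/(2+a^2)$, $\nu=(1-t)/a^2$ and $\Sigma=I-\nu K$. Then $\Sigma$ is Toeplitz, $tI\preceq\Sigma\preceq I$ and $\det\Sigma\ge t^2$.

White noise is the sum of a $N(0,\Sigma)$ vector and an independent vector $\sqrt\nu\,WZ'$, where $Z'$ is standard normal in $\mathbb R^2$. In (9), the point $rz(\phi_j)$ ranges uniformly over the unit disc. Absorbing $\sqrt\nu Z'$ into this point gives

$$1=\frac12\int_0^\infty r\,\Upsilon(r)\int(L\psi^\Sigma)(s^{(r)}(\phi))\,d\phi\,dr, \tag{10}$$

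where $\Upsilon(r)=P(|rz(0)+\sqrt\nu Z'|\le1)$. With $u=a(r-1)$, we have $\Upsilon(r)\le\exp(-u_+^2/2)$.

We apply Lemma 2 with $d=(r-1)Wz(\phi_j)$. Here $|d|\le|u|$ and $d^T(I+\nu K)^{-1}d\le u^2/(2-t)$. Thus, with an absolute implied constant,

$$|(Lf^\Sigma)(s^{(r)}(\phi))|\lesssim A_j^2n^3\,t^{-1/2}(u^2+1/t)\,e^{u^2/(4-2t)}\,\|f\|_\phi. \tag{11}$$

Since $4-2t\ge3$, the case $f=\psi$ shows that (10) converges absolutely.

Now insert the smoothed identity (8) into (10). Because $\dot K$ is Toeplitz, $L$ acts in the same way on functions of $x^-$ and on functions of $x^+$. Also $s^{(r)}(\phi)^+=s^{(r)}(\phi+\omega)^-$. Hence, for each $r$, the two $G$ terms cancel on integration over $\phi$, and $\psi$ may be replaced by $m_\phi$.

We use (11), together with $r\,dr=(a+u)\,du/a^2$ and $A_j^2/a^2\le2/n$. For $-a\le u\le0$, the exponent in (11) is at most $a^2/4+1/6$. For $u>0$, the exponential times $\Upsilon$ is at most $e^{-u^2/6}$. It follows that

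$$1\lesssim n^2t^{-5/2}e^{a^2/4}\sqrt{Q(\psi)} .$$

Restoring $\sigma$ and using (6), we obtain the first bound.

**Result 1.** There is an absolute constant $c>0$ such that, for all parameters in Section 2, every regular algorithm satisfies

$$V_j\ge c\,n^{-4}\left(2+\frac{a_j^2}{\sigma^2}\right)^{-5}\exp\left(-\frac{a_j^2}{2\sigma^2}\right).$$

### 4.3 The bound for small noise

We next replace the major semiaxis $a$ by the minor semiaxis $b$. Fix $n,A,\omega$, let $0<\sigma\le1$, and put

$$\epsilon=\sigma^{-n-6}e^{b^2/4\sigma^2}\sqrt{Q(\psi)} .$$

We shall show that $1=O(\epsilon)$. All implied constants in this subsection depend only on $n,A,\omega$.

**Step 1: the Euler expression.** Let $F_t=\psi^{tI}$. For a real sequence $y$, write $y[k]=(y_{k+1},\dots,y_{k+n})$, and put

$$\mathcal E_l(y)=\frac{\partial}{\partial y_l}\sum_{k=l-n}^{l-1}F_t(y[k]).$$

Apply the smoothed identity (8) to the $k$th term, with phase $\phi+k\omega$. The $G$ terms telescope, and the two that remain do not contain $y_l$. So, for almost every $\phi$, the function $F_t$ in the $k$th term may be replaced by $m^{tI}_{\phi+k\omega}$.

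It follows that $\mathcal E_l$ and its partial derivatives of order at most two are $O(\epsilon)$ at $y$ in either of the following cases:

- (a) $t=\sigma^2$ and $\sum_i(y_i-s_i(\phi^0))^2\le b^2$ for some $\phi^0$;
- (b) $\sigma^2\le t\le1$ and $y_i=s_i(\phi^0)$ for all $i$, for some $\phi^0$.

To see this, let $\phi$ range over a cube of side $\sigma^2$ about $\phi^0$. The distance from $y[k]$ to $s(\phi+k\omega)$ is at most $b+O(\sigma^2)$ in case (a), and is $O(\sigma^2)$ in case (b). Lemma 2 bounds each term by

$$O\big(\sigma^{-6-n/2}e^{b^2/4\sigma^2}\big)\,\|m_{\phi+k\omega}\|_{\phi+k\omega}.$$

The average of the last norm over the cube is $O(\sigma^{-p}\sqrt{Q(\psi)})$. Since $p\le n/2$, the assertion follows.

**Step 2: removal of the noise.** Put $J(t)=\partial_{\omega_j}\int F_t(s(\phi))\,d\phi$. By (5), $J(1)=1$. The heat equation gives $\partial_tF_t=\frac12\sigma^2\sum_l\partial_l^2F_t$. For every frequency vector, invariance of $d\phi$ under translation gives

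$$\int\sum_l\partial_l^2F_t(s(\phi))\,d\phi=\int\frac{\partial\mathcal E_0}{\partial y_0}\big((s_i(\phi))_{i\in\mathbb Z}\big)\,d\phi .$$

Differentiating in $\omega_j$ and using case (b), we get $J'(t)=O(\epsilon)$ on $[\sigma^2,1]$. Hence $J(\sigma^2)=1+O(\epsilon)$. From now on $t=\sigma^2$ and $F=F_t$.

**Step 3: a line integral.** We use the one-form of a discrete Lagrangian, a construction from discrete mechanics [13]. For $\xi\in\mathbb R^{n-1}$, let $y$ be the sequence $(s_i(\phi))$ with entries $1,\dots,n-1$ replaced by $\xi$. Define

$$\Gamma_\phi(\xi)=\sum_{k=0}^{n-2}F(y[k]),\qquad\alpha_\phi=\nabla\Gamma_\phi .$$

Entry $l$ of $\partial_{\phi_j}\alpha_\phi(\xi)$ equals $\sum_{m=n}^{2n-2}(\partial\mathcal E_l/\partial y_m)\,\partial_{\phi_j}s_m$. So case (a) gives

$$\partial_{\phi_j}\alpha_\phi(\xi)=O(\epsilon)\qquad\text{if }|\xi-s(\phi)^-|\le b. \tag{12}$$

We also have

$$\nabla F(x)=\begin{bmatrix}\alpha_\phi(x^-)\\0\end{bmatrix}-\begin{bmatrix}0\\\alpha_{\phi+\omega}(x^+)\end{bmatrix}+O(\epsilon)\qquad\text{if }|x-s(\phi)|\le b. \tag{13}$$

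For the proof, replace entries $1,\dots,n$ of the signal sequence by $x$, and put

$$\Psi(x)=F(x)+\Gamma_{\phi+\omega}(x^+)=\sum_{k=0}^{n-1}F(y[k]).$$

Then $\partial_n\Psi=\mathcal E_n=O(\epsilon)$. When $x_n=s_n(\phi)$, the other derivatives $\partial_l\Psi$ form the vector $\alpha_\phi(x^-)$. As $x_n$ moves to its actual value, they change at the rates $\partial\mathcal E_n/\partial y_l=O(\epsilon)$. This proves (13).

Since $\partial_{\omega_j}s_l=l\,\partial_{\phi_j}s_l$, we have $J(\sigma^2)=\int\sum_ll\,\partial_lF(s(\phi))\,\partial_{\phi_j}s_l\,d\phi$. Insert (13), and translate $\phi$ by $\omega$ in the second term. The weights combine as $l-(l+1)=-1$, so

$$1=-\int\alpha_\phi(s(\phi)^-)^T\,\partial_{\phi_j}s(\phi)^-\,d\phi+O(\epsilon). \tag{14}$$

**Step 4: comparison of two phases.** Fix the phases other than $\phi_j$, and let $o=\sum_{i\ne j}W_iz(\phi_i)$. For $z=z(\phi_j)$, write $\alpha_z(\xi)=\alpha_\phi(o^-+\xi)$. Let $\alpha'_z$ be the same function with the other phases advanced by one time step. Let $T$ be the rotation by $\omega_j$, so that $W^+=W^-T$. For $\xi\in\mathbb R^{n-1}$, $x\in\mathbb R^n$ and $\zeta\in\mathbb R^2$, put

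$$f_\xi(\zeta)=|\xi-W^-\zeta|^2-b^2|\zeta|^2,\qquad f_x(\zeta)=|x-W\zeta|^2-b^2|\zeta|^2 .$$

Both $f_{x^-}(\zeta)$ and $f_{x^+}(T\zeta)$ are at most $f_x(\zeta)$.

**Lemma 3.** Let $z\ne\tilde z$ be unit vectors, and suppose that $f_\xi\le0$ on the whole line $\Lambda$ through them. Then $\alpha_z(\xi)-\alpha_{\tilde z}(\xi)=O(\epsilon)$, uniformly in $\xi,z,\tilde z$ and the other phases.

*Proof.* By (12), $\alpha_z(\xi)$ changes by $O(\epsilon)$ along any arc of the unit circle on which $f_\xi\le0$. So we may assume that $f_\xi$ is positive at two points $\zeta_1,\zeta_2$ of the circle on opposite sides of $\Lambda$. We first find $x$ with $x^-=\xi$, and a line $\Lambda'$ separating $\zeta_1$ from $\zeta_2$ on which $f_x\le0$.

The matrix $P=W^TW-b^2I$ is nonnegative definite and has a null vector $e\neq0$. The quadratic part of $f_\xi$ has the matrix $P_0=P-\varpi\varpi^T$, where $\varpi^T$ is the last row of $W$. Since $f_\xi$ is not concave between $\zeta_1$ and $\zeta_2$, the matrix $P_0$ has a positive eigenvalue. Its quadratic form is nonpositive in the direction of $\Lambda$.

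Suppose first that $\varpi^Te=0$. Then $P_0e=0$, so $P_0$ is nonnegative definite of rank one and $\Lambda$ is parallel to $e$. Thus $\varpi^T\zeta$ is constant on $\Lambda$. Take this constant as $x_n$, and take $\Lambda'=\Lambda$.

Suppose next that $\varpi^Te\ne0$. Then $e^TP_0e<0$, so $P_0$ is indefinite and we can write

$$f_\xi(\zeta)=f_0+(\zeta-\zeta_0)^TP_0(\zeta-\zeta_0).$$

The line $\Lambda$ meets the line through $\zeta_0$ in the direction of the positive eigenvector, and hence $f_0\le0$. The set $\{f_\xi>0\}$ therefore consists of two convex parts, exchanged by reflection in $\zeta_0$. Neither part meets $\Lambda$, so $\zeta_1$ and $\zeta_2$ lie in different parts. Take $x_n=\varpi^T\zeta_0$. Then

$$f_x(\zeta)=f_0+(\zeta-\zeta_0)^TP(\zeta-\zeta_0),$$

which is nonpositive on $\Lambda'=\zeta_0+\mathbb Re$. This line misses both convex parts and passes through $\zeta_0$, so it separates them.

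In both cases, each of $\Lambda$ and $\Lambda'$ meets each of the two arcs between $\zeta_1$ and $\zeta_2$ once. On the circle, $f_\xi$ is a trigonometric polynomial of degree at most two. So the set $\{f_\xi\le0\}$ has at most two components there, and therefore exactly one in each arc. At a cost $O(\epsilon)$, we may thus replace $z,\tilde z$ by the corresponding points of $\Lambda'$.

Now (13) holds at the point $o+x$ for both phases. Subtraction gives

$$\begin{bmatrix}\alpha_z(\xi)-\alpha_{\tilde z}(\xi)\\0\end{bmatrix}=\begin{bmatrix}0\\\alpha'_{Tz}(x^+)-\alpha'_{T\tilde z}(x^+)\end{bmatrix}+O(\epsilon).$$

The triple $(x^+,Tz,T\tilde z)$ again satisfies the hypothesis of the lemma. The display shows that the first entry of every such difference is $O(\epsilon)$. It also shows that entry $l$ equals entry $l-1$ of another such difference, up to $O(\epsilon)$. Induction on $l\le n-1$ completes the proof. ∎

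**Step 5: collapse of the ellipse.** By the singular value decomposition, $Wz=a\cos\varphi\,e_1+b\sin\varphi\,e_2$, where $e_1,e_2$ are orthonormal and $\varphi=\phi_j+\text{const}$. For $0\le u\le1$, put

$$x_u(\varphi)=(a-ub^2/a)\cos\varphi\,e_1+(1-u)b\sin\varphi\,e_2,\qquad \mathcal I(u)=\int_{-\pi}^{\pi}\alpha_z(x_u^-)^T\partial_\varphi x_u^-\,d\varphi .$$

We have $|x_u-Wz|\le b$. Since $\alpha_z$ is a gradient, integration by parts and (12) give

$$\mathcal I'(u)=-\int_{-\pi}^\pi(\partial_\varphi\alpha_z)(x_u^-)^T\,\partial_ux_u^-\,d\varphi=O(\epsilon).$$

At $u=1$, the curve is even in $\varphi$ and its derivative is odd. On the line through the unit vectors corresponding to $\varphi$ and $-\varphi$, the function $f_{x_1(\varphi)}$ has the constant value $(b^4/a^2-b^2)\cos^2\varphi\le0$. By Lemma 3, the contributions of $\varphi$ and $-\varphi$ to $\mathcal I(1)$ cancel up to $O(\epsilon)$.

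Hence $\mathcal I(0)=O(\epsilon)$, uniformly in the other phases. The integral in (14) is the average of $\mathcal I(0)/2\pi$ over those phases. Thus $1=O(\epsilon)$, and (6) gives the second bound.

**Result 2.** For fixed $n,A,\omega$, there is $c>0$ such that, for $0<\sigma\le1$, every regular algorithm satisfies

$$V_j\ge c\,\sigma^{2n+12}\exp\left(-\frac{b_j^2}{2\sigma^2}\right).$$

## 5 The counting algorithm

We now construct a $\psi$ whose noise telescopes except on a rare event, in the spirit of [9, 10, 11]. Its filters are designed for a nominal frequency vector $\omega^0$, and they do not depend on $A$ or $\sigma$. A superscript $0$ indicates that $\omega^0$ is used in place of $\omega$, and we write $\beta=\beta_j^0$.

By the singular value decomposition,

$$\Pi_j^0s^0(\phi)=\bar\beta\cos\varphi\,e_1+\beta\sin\varphi\,e_2,\qquad\bar\beta\ge\beta,\quad\varphi=\phi_j+\text{const},$$

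with $e_1,e_2$ orthonormal. Choose a unit vector $\ell\in\mathbb R^{n-1}$ such that

$$\ell^Ts^0(\phi)^-=A'\cos\chi,\qquad A'\ge\beta,\quad\chi=\phi_j+\text{const}.$$

One such choice comes from a unit vector in the span of $e_1,e_2$ whose last entry is zero.

Let $\ell_0=\pm(\ell,0)$ and $\ell_1=\pm(0,\ell)$, with signs chosen so that $\ell_i^Te_1\ge0$. Both vectors annihilate the other nominal sinusoids. Hence $\ell_i^Ts^0(\phi)=A'\cos(\varphi-\delta_i)$ with $|\delta_i|\le\pi/2$. Moreover $\delta_0-\delta_1=\omega_j^0-\kappa\pi$ for some $\kappa\in\{0,1\}$. Define

$$\psi(x)=\kappa\pi+\frac\pi2\operatorname{sgn}(e_2^Tx)\,\big[\operatorname{sgn}(\ell_0^Tx)-\operatorname{sgn}(\ell_1^Tx)\big]. \tag{15}$$

For $Y=\pm1$, let $\Theta(\chi,Y)$ be the number in $(-\pi,\pi]$ with $\cos(\chi+\Theta)=Y$. Let $\tilde\ell_i$ be the normalized component of $\ell_i$ orthogonal to $e_2$. If this component vanishes, put $\tilde\ell_i=e_1$. Let $E_i$ be the plane spanned by $\tilde\ell_i$ and $e_2$.

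**Lemma 4.** Suppose that the projections of $x-s^0(\phi)$ on $E_0$ and $E_1$ have norms less than $\beta$, and that no sign in (15) is zero. Then

$$\psi(x)=\omega_j^0+\Theta(\chi+\omega_j^0,\operatorname{sgn}\ell^Tx^+)-\Theta(\chi,\operatorname{sgn}\ell^Tx^-).$$

*Proof.* Fix $i$. We have $\tilde\ell_i^Ts^0(\phi)=\bar\beta_i\cos\varphi$ with $\bar\beta_i\ge0$. In fact $\bar\beta_i\ge\beta$. This is clear if $\ell_i=\pm e_2$. Otherwise $A'^2\ge\beta^2$ is a convex combination of $\bar\beta_i^2$ and $\beta^2$ with positive weight on the first.

Hence the complex number $\tilde\ell_i^Tx/\bar\beta_i+\mathrm i\,e_2^Tx/\beta$ is at distance less than $1$ from $e^{\mathrm i\varphi}$. It has an argument $\vartheta$ with $|\vartheta-\varphi|<\pi/2$, and

$$X:=\operatorname{sgn}e_2^Tx=\operatorname{sgn}\cos(\vartheta-\pi/2),\qquad Y_i:=\operatorname{sgn}\ell_i^Tx=\operatorname{sgn}\cos(\vartheta-\delta_i).$$

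Let $N_1$ and $N_2$ be the integers nearest to $(\vartheta-\delta_i)/\pi$ and $(\vartheta-\pi/2)/\pi$. Then $Y_i=(-1)^{N_1}$ and $X=(-1)^{N_2}$. Since $|\delta_i|\le\pi/2$, we have $N_1-N_2\in\{0,1\}$. Also $\pi N_1$ and $\pi N_2$ are at distance less than $\pi$ from $\varphi-\delta_i$ and $\varphi-\pi/2$, respectively. Therefore

$$\frac\pi2(1-XY_i)=\pi(N_1-N_2)=\Theta(\varphi-\delta_i,Y_i)-\delta_i+\frac\pi2-\Theta(\varphi-\pi/2,X).$$

Subtract the case $i=0$ from the case $i=1$. The identity $\Theta(\chi+\pi,-Y)=\Theta(\chi,Y)$ removes the signs chosen for $\ell_0$ and $\ell_1$, and the lemma follows. ∎

Now let the true frequency vector be $\omega$, and put

$$\Delta=n^{3/2}\sum_iA_i|\omega_i-\omega_i^0|,\qquad\rho=\frac{(\beta_j^0-2\Delta)_+^2}{2\sigma^2}. \tag{16}$$

Then $|s(\phi)-s^0(\phi)|\le\Delta$. Let $\chi_k=\chi+k\omega_j$ and $\Theta_k=\Theta(\chi_k,\operatorname{sgn}\ell^Tx(k)^-)$. Except with probability at most $2e^{-\rho}$, the noise in $x(k)$ has projections of norm less than $\beta-2\Delta$ on both planes. On this event Lemma 4 applies almost surely.

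The function $\Theta(\cdot,Y)$ has slope $-1$, and it jumps only where the cosine of its argument equals $-Y$. On the same event, for $\chi'$ between $\chi_k+\omega_j^0$ and $\chi_{k+1}$, we have

$$|\ell^Tx(k)^+-A'\cos\chi'|<(\beta-2\Delta)+\Delta+A'|\omega_j-\omega_j^0|\le A',$$

because $\beta\le A'\le A_j\sqrt n$. So no jump is crossed between these two angles. We conclude that

$$\psi(x(k))=\omega_j+\Theta_{k+1}-\Theta_k+\Xi_k,\qquad|\Xi_k|\le5\pi,\quad P(\Xi_k\ne0\mid\phi)\le2e^{-\rho}.$$

The sequence $\Theta_k$ is stationary, and the $\Xi_k$ are $(n-1)$-dependent given $\phi$. Put $\eta=(A,\omega,\sigma^2)$, and define the bias $\mathcal B(\eta)=E_\eta\psi(x(0))-\omega_j$. Then

$$Q(\psi)=O(ne^{-\rho}),\qquad\mathcal B(\eta)=O(e^{-\rho}). \tag{17}$$

To remove the bias we also need its gradient. Let $\sigma\le1$, and let constants depend only on $A$ and $\omega$. Consider a cube about $\eta$ of half-width $c(\sigma/n)^4$, with $c$ small. On this cube $\rho$ changes by $O(1)$. The second derivatives of $\mathcal B$ are $O((n/\sigma)^4)$ there, as is seen by differentiating the normal density and using $|\psi|\le2\pi$. A difference quotient with step $c(\sigma/n)^4e^{-\rho/2}$, together with (17), gives

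$$|\nabla\mathcal B(\eta)|=O\big((n/\sigma)^4e^{-\rho/2}\big). \tag{18}$$

The algorithm is (3) with $\gamma(k)=1/k$, $\theta=(r_0,\dots,r_{2p},\tau)$ and

$$h(\theta,x)=\big(x_1^2,\ x_1x_2,\ \dots,\ x_1x_{2p+1},\ \psi(x)\big)-\theta,\qquad g(\theta)=\tau-\mathcal B(\hat\eta(r)). \tag{19}$$

Here $\hat\eta$ is Pisarenko's map [3] from the autocorrelations $r_0,\dots,r_{2p}$ to the parameters. It is smooth near the true autocorrelations, because the minimum eigenvalue and the roots involved are simple. Its derivative does not depend on $\sigma$, because adding a constant to $r_0$ only adds that constant to the noise power. Where $\hat\eta$ is undefined, $g$ may be chosen arbitrarily. We have $H=-I$, and $g(\theta_*)=\omega_j$ for every $\eta$.

Call $\omega$ *Diophantine* if there are $c,M>0$ with $|e^{\mathrm im^T\omega}-1|\ge c|m|^{-M}$ for all nonzero integer vectors $m$. Almost every $\omega$ has this property. For such $\omega$, summation of the Fourier series shows that the centered partial sums of a smooth function along the orbit $\phi+k\omega$ are bounded.

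This applies to the conditional means and the conditional lag covariances of $h(\theta_*,x(k))$. Hence $S$ exists, and it equals the limiting conditional covariance for every $\phi$. Given $\phi$, the vectors $h(\theta_*,x(k))$ are $(n-1)$-dependent and have bounded third absolute moments. The central limit theorem for such sequences [14] gives $\sqrt k(\theta(k)-\theta_*)\to N(0,S)$ in distribution.

Equation (4) gives $D=S$. So $V_j=\nabla g^TS\nabla g\le2Q(\psi)+O(|\nabla\mathcal B|^2)$. The delta method, (17) and (18) now give the upper bound.

**Result 3.** Let $\omega$ be Diophantine and $0<\sigma\le1$. The algorithm (19) is regular, and $\sqrt k(g(\theta(k))-\omega_j)$ converges in distribution to $N(0,V_j)$, where

$$V_j\le c'(n/\sigma)^8e^{-\rho}.$$

Here $c'$ depends only on $A$ and $\omega$, and $\rho$ is given by (16). In particular, the choice $\omega^0=\omega$ gives $V_j^*\le c'(n/\sigma)^8\exp(-\beta_j^2/2\sigma^2)$.

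The frequency need not be known in advance. Fix $n$, a compact set of parameters $(A,\omega)$, and $\varepsilon>0$. Run one counter for each $\omega^0$ in a sufficiently fine finite grid, and output the counter nearest to Pisarenko's estimate. For almost every $\omega$, this choice is constant near $\theta_*$. Since $\beta_j$ is continuous, this single algorithm satisfies Result 3 with $\rho\ge(\beta_j-\varepsilon)_+^2/2\sigma^2$ at almost every frequency vector in the set.

## 6 Comparison of the bounds

Results 1 and 3, with (2) and a rescaling to $\sigma=1$, give part (a) below. Results 2 and 3, with (1), give part (b).

For the minor component, let $n=2p+1$. Run a counter for each frequency, and form the estimate of $u_n$ from the $p$ outputs. By (1), each exponent $\beta_j^2/2\sigma^2$ is at least $\lambda_{n-1}/\lambda_n-1$. Conversely, call an estimator of $u_n$ regular if its output map is differentiable at $\theta_*$, equals $\pm u_n$ there, and has roots that give regular frequency estimators. The trace of its asymptotic covariance is at least a constant times $\max_jV_j^*$.

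At $\omega_i=2\pi i/n$, the columns of different $W_i$ are orthogonal, so $\min_jb_j^2=2(\lambda_{n-1}-\lambda_n)$. Both sides are continuous in $\omega$. With Result 2, this gives part (c).

**Result 4.** Fix the amplitudes, and let $\omega$ be Diophantine.

(a) For any $p$ and any fixed $\sigma$, as $n\to\infty$,

$$\log V_j^*=-\frac{nA_j^2}{4\sigma^2}+O(\log n).$$

(b) For $p=1$ and any fixed $n\ge3$, as $\sigma\to0$,

$$\log V_1^*=-\frac{\lambda_2}{\lambda_n}+O\left(\log\frac1\sigma\right).$$

(c) For $n=2p+1$ and $\sigma\to0$, there is a regular estimator of $u_n$ whose asymptotic covariance has trace $O(\sigma^{-8}e^{-\lambda_{n-1}/\lambda_n})$. For every $p$ and $\varepsilon>0$, there is a nonempty open set of frequency vectors at each of which every regular estimator has trace at least $e^{-(1+\varepsilon)\lambda_{n-1}/\lambda_n}$ for all sufficiently small $\sigma$.

As an example, take $p=1$, $n=3$ and $0<\omega<\pi/3$. Then $b_1^2=2A^2\sin^2\omega$ and $e_2=(1,0,-1)/\sqrt2$. We may take $\ell=(1,1)/\sqrt2$, since $A^2(1+\cos\omega)\ge b_1^2$. The function (15) is then $\pi$ times the indicator of a zero crossing of $y(k)+y(k+1)$. This one counter, with its bias correction, has the optimal exponent at almost every frequency in the interval.

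Table 1 compares its exponential factor with the bound (7).

| $A^2/2\sigma^2$ | lower bound (7) for PAST and KR | $\exp(-b_1^2/2\sigma^2)$ |
|---|---|---|
| 10 | $2.5\times10^{-3}$ | $7.1\times10^{-7}$ |
| 20 | $6.2\times10^{-4}$ | $5.0\times10^{-13}$ |
| 40 | $1.6\times10^{-4}$ | $2.5\times10^{-25}$ |

Table 1: The two formulas evaluated at $n=3$ and $\omega=1$. These are not simulations, and the last column omits the factors that are polynomial in $\sigma$.

## 7 Conclusions

For sinusoids in white Gaussian noise, no regular algorithm of the form (3) has zero asymptotic variance. For almost all frequencies, the variance of the PAST and KR algorithms can nevertheless be reduced from order at least $\sigma^4$ to an exponentially small quantity. A signed zero-crossing counter attains the best exponent for one sinusoid in small noise, and for any number of sinusoids with a long window.

For $p\ge2$ and fixed $n$, the small-noise exponent is only located between $\beta_j^2/2\sigma^2$ and $b_j^2/2\sigma^2$. By (2), the relative gap is $O(n^{-2})$. The exact value in this case remains open, as do the polynomial factors.
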